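\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title[Factorial Node Complexity]{Factorial Node Complexity for Networks of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the problem of building a system with $m\geq2$ inputs exactly from Chen--Fliess series having fewer than $m$ inputs, using an analytic interconnection that is affine in the external inputs. It is shown that $(350mk)^k$ single-input, single-output nodes suffice for every locally convergent series of Volterra degree at most $k$. For fixed $m$, an explicit series of degree $k$ requires $k^{k/2-o(k)}$ nodes, although it has only $m^k$ kernels. The worst case is $k^{k+o(k)}$ for multiplicative networks, and also for time-invariant systems built from time-invariant networks that start at an equilibrium.
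\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series describes a nonlinear input-output map without reference to a state space model \cite{Fliess81}. Gray and Ebrahimi-Fard proved in \cite{GEF} that additive and multiplicative networks of single-input, single-output Chen--Fliess series again have such a description, and they computed its coefficients by formal Lie derivatives. Local convergence for additive networks was established later in \cite{GDE}. These networks have several external inputs even though each node has only one. It is therefore natural to ask how far the theorem of \cite{GEF} can be reversed: which multivariable series are generated by a network of such nodes, and how many nodes are needed? Each node carries infinitely many free coefficients, so it is not obvious that a large network is ever required.

The question is a dynamic analogue of Hilbert's thirteenth problem. Continuous functions on a cube are superpositions of univariate functions and addition \cite{Kolmogorov}, whereas a count of Taylor coefficients rules this out in the analytic category \cite{Hilbert,Ostrowski}. In systems theory, approximation by simple blocks is classical \cite{BoydChua}, but exact realization of a finite Volterra series in finite dimensions requires separable kernels \cite{Brockett}. The entropy introduced in \cite{Gray22} measures the complexity of interconnected series through their supports, and it vanishes on finite Volterra series. None of these results determines the number of Chen--Fliess nodes needed for exact synthesis. A count in the manner of Hilbert suggests about $m^k$, since an $m$ input system has $m^k$ Volterra kernels of degree $k$, and a single-input node has one.

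The goal of this paper is to show that the true growth is factorial. The networks considered have any analytic interconnection that is affine in the external inputs. Every locally convergent series of Volterra degree at most $k$ turns out to be generated exactly by at most $(350mk)^k$ locally convergent single-input, single-output nodes. In the other direction, for fixed $m\geq 2$ an explicit series of degree $k$ needs $k^{k/2-o(k)}$ nodes. This holds even if feedback is allowed and the nodes are divergent series with $m-1$ inputs and any number of outputs. The lower bound improves to $k^{k-o(k)}$, and then matches the construction, in two settings. The first is that of multiplicative networks, where node outputs act only as gains on the external inputs. The second is the usual time-invariant setting of Volterra theory, where the target and the nodes are time-invariant and the network starts at an equilibrium, but the interconnection is otherwise arbitrary. For unrestricted networks the constant in the exponent is only located between $1/2$ and $1$.

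The lower bound starts from a rank argument of the kind used by Fliess in realization theory \cite{Fliess83}. The new observation is that, on words of a suitable length, the high degree terms of all possible nodes lie in one small common subspace. Thus almost all of a node's free coefficients are of no use there. The construction combines polarization with two standard convergence devices, the weighted norms of Grauert's division theorem \cite{Grauert} and the majorant method for Goursat problems \cite[Section 5.1]{Hormander}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:networks} defines the networks. The construction occupies Section~\ref{sec:synthesis}. The lower bounds and the main theorem appear in Section~\ref{sec:lower}, and the last section lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$, and call $x_1,\ldots,x_m$ the \emph{input letters}. For a word $\eta\in X^*$, the \emph{degree} $\deg\eta$ is its number of input letters, and $|\eta|_0$ is its number of letters $x_0$. The pair $(\deg\eta,|\eta|_0)$ is its \emph{type}, and the sum of the two is its length $|\eta|$. Three sets of words will be needed:
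\begin{align*}
\W_\times&=\{\text{words that begin with an input letter}\},\\
\W_{\rm s}&=\{\text{words that end with an input letter}\},\\
\W_+&=\{\text{words that contain an input letter}\}.
\end{align*}
A series $c=\sum_\eta\langle c,\eta\rangle\eta$ in $\R\langle\langle X\rangle\rangle$ is \emph{proper} if its constant term is zero, and \emph{locally convergent} if $|\langle c,\eta\rangle|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$. It has \emph{Volterra degree} at most $k$ if it is supported on words of degree at most $k$. It is \emph{stationary} if its support lies in $\W_{\rm s}\cup\{\emptyset\}$.

Given an integrable input $v=(v_1,\ldots,v_m)$ and $v_0=1$, set
\[
E_\emptyset=1,\qquad \omega_{x_i\eta}=v_iE_\eta,\qquad E_{x_i\eta}(t)=\int_0^t\omega_{x_i\eta}(s)\,ds,
\]
and extend $E$ and $\omega$ linearly in the subscript. The Chen--Fliess series of $c$ is $F_c[v]=\sum_\eta\langle c,\eta\rangle E_\eta$. The functionals $E_\eta$ are linearly independent \cite{Fliess81}. The left-shift $x_i^{-1}$ deletes an initial letter $x_i$ and annihilates all other words. It is a derivation of the shuffle product $\sh$. For proper $w$, the \emph{half-shuffle} is $w\prec e=\sum_{i=0}^mx_i(x_i^{-1}(w)\sh e)$. Then
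\begin{equation}\label{eq:products}
E_\eta E_\xi=E_{\eta\sh\xi},\qquad \omega_\eta E_\xi=\omega_{\eta\prec\xi}.
\end{equation}
Both products add types, and both preserve the span of $\W_\times$ and the span of $\W_{\rm s}$.

For a kernel $g(t,s_1,\ldots,s_r)$ and signals $f_1,\ldots,f_r$, write
\[
I(g;f_1,\ldots,f_r)(t)=\int_{t>s_1>\cdots>s_r>0}g(t,s_1,\ldots,s_r)f_1(s_1)\cdots f_r(s_r)\,ds.
\]
This means $g(t)$ when $r=0$. Throughout, $s_0=t$ and $s_{r+1}=0$. The degree $r$ part of $F_c[v]$ is the sum of the integrals $I(g_{i_1\cdots i_r};v_{i_1},\ldots,v_{i_r})$ over $1\leq i_1,\ldots,i_r\leq m$, where
\[
g_{i_1\cdots i_r}=\sum_{p_0,\ldots,p_r\geq0}\langle c,x_0^{p_0}x_{i_1}x_0^{p_1}\cdots x_{i_r}x_0^{p_r}\rangle\prod_{j=0}^r\frac{(s_j-s_{j+1})^{p_j}}{p_j!}
\]
\cite{Fliess81}. The differences $s_j-s_{j+1}$ are linear coordinates, and the word $\eta$ displayed here satisfies $1\leq|\eta|!/\prod_jp_j!\leq r!\,(r+2)^{|\eta|}$. Hence locally convergent series supported in degree $r$ correspond bijectively to families of kernels that converge near the origin. Such a series is stationary exactly when its kernels depend only on the lags $t-s_1,\ldots,t-s_r$, that is, when the system is time-invariant.

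Nodes will be described over a second alphabet $\tilde X=\{\tilde x_0,\ldots,\tilde x_q\}$. Given a tuple $w=(w_1,\ldots,w_q)$ of proper series over $X$, put $w_0=x_0$ and define
\[
\emptyset\diamond w=1,\qquad(\tilde x_l\nu)\diamond w=w_l\prec(\nu\diamond w),\qquad c\diamond w=\sum_{\nu\in\tilde X^*}\langle c,\nu\rangle\,\nu\diamond w.
\]
The sum is locally finite because the words of $\nu\diamond w$ have length at least $|\nu|$. By \eqref{eq:products}, $c\diamond w$ is the generating series of $v\mapsto F_c[u]$ when $u_l=\frac{d}{dt}F_{w_l}[v]$. This is the usual half-shuffle substitution; see, for example, \cite{CP}. Directly from the definition,
\begin{equation}\label{eq:shift}
x_i^{-1}(c\diamond w)=\sum_{l=0}^qx_i^{-1}(w_l)\sh\big(\tilde x_l^{-1}(c)\diamond w\big).
\end{equation}

\section{Network Realizations}\label{sec:networks}

The following definition allows an external input to reach any number of nodes.

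\begin{definition}\label{def:network}
A \emph{network} with $m$ inputs and \emph{fan-in} $q$ consists of $n$ nodes $y_j=F_{c_j}[u_j]$, where $c_j\in\R^{\ell_j}\langle\langle\tilde X\rangle\rangle$, an interconnection
\[
u_{jl}=a_{jl0}(y)+\sum_{i=1}^ma_{jli}(y)v_i,\qquad 1\leq j\leq n,\quad 1\leq l\leq q,
\]
and a scalar output $h(y)$. Here $y=(y_1,\ldots,y_n)$, and the functions $a_{jli}$ and $h$ are analytic at the vector $y(0)$ of constant terms of the $c_j$. The network is \emph{multiplicative} if every $a_{jl0}$ is zero. It is \emph{stationary} if every $c_j$ is stationary and every $a_{jl0}$ vanishes at $y(0)$.
\end{definition}

No convergence is assumed of the nodes. Let $e_j$ and $w_{jl}$ denote the generating series of $y_j$ and $\int_0^tu_{jl}$, respectively. These and the \emph{generating series} $d$ of the network are defined by
\begin{equation}\label{eq:network}
e_j=c_j\diamond w_j,\qquad w_{jl}=\sum_{i=0}^mx_i\,a_{jli}(e),\qquad d=h(e),
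\end{equation}
where an analytic function is evaluated in the shuffle algebra through its Taylor series at $y(0)$. The coefficients of $w$ up to length $s$ determine those of $e$ up to length $s$, and these determine those of $w$ up to length $s+1$. So \eqref{eq:network} has a unique solution, which is reached coefficientwise by iteration from $w=0$.

\begin{example}
Take $q=1$ and $n=m$. The interconnections $u_j=v_j+\sum_iM_{ji}y_i$ and $u_j=v_j\prod_iM_{ji}y_i$ of \cite{GEF}, and all mixtures of them, are networks in this sense. The second is multiplicative. In the notation of \cite{GEF}, the assignment $\langle c,z_j\rangle\mapsto c\diamond w_j$ turns the formal Lie derivative $L_{V_i}$ into $x_i^{-1}$, by \eqref{eq:shift}. Thus $d$ is the series computed there.
\end{example}

\begin{lemma}\label{lem:support}
Every $w_{jl}$ is supported on $\W_\times$ in a multiplicative network, and on $\W_{\rm s}$ in a stationary network.
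\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:network}. For the second, it suffices to check that the iteration preserves the property. If the $w_{jl}$ are supported on $\W_{\rm s}$, then so is $\nu\diamond w_j$ whenever $\nu$ ends with an input letter. Hence $e$ and all $a_{jli}(e)$ are stationary. Since $a_{jl0}(e)$ is proper, $\sum_ix_ia_{jli}(e)$ is again supported on $\W_{\rm s}$.
\end{proof}

The next example contains the idea behind the general construction.

\begin{example}
Consider $I(g;v_1,v_2)$ with an arbitrary convergent kernel $g$. Two single-input nodes with inputs $f_1\pm f_2$ produce any symmetrized integral
\[
\{f_1,f_2\}_g=I(g;f_1,f_2)+I(g;f_2,f_1).
\]
To break the symmetry, divide: $g=(s_1-s_2)g_1+g_0(t,s_1)$. Then
\[
I(g;v_1,v_2)=\{tv_1,v_2\}_{g_1}-\{v_1,v_2\}_{s_2g_1}+I(g_0;v_1E_{x_2}).
\]
Counting one node for $t$ and one for $E_{x_2}$, this is a multiplicative network with seven nodes.
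\end{example}

\section{Synthesis of Finite Volterra Series}\label{sec:synthesis}

Fix $k\geq1$. Two cases are treated in parallel. In the \emph{multiplicative case}, $\W=\W_\times$, and $\OO_r$ is the space of convergent power series in $t,s_1,\ldots,s_r$. In the \emph{stationary case}, $\W=\W_{\rm s}$, and $\OO_r$ is the space of convergent power series in the lags $\lambda_j=t-s_j$, $1\leq j\leq r$.

\begin{definition}
A \emph{pattern} of order $r\in\{0,\ldots,k\}$ is a tuple $P=(\eta_0;\eta_1,\ldots,\eta_r)$ with $\eta_0\in\W\cup\{\emptyset\}$ and $\eta_1,\ldots,\eta_r\in\W$ such that
\[
\sum_{j=0}^r\deg\eta_j\leq k,\qquad\sum_{j=0}^r|\eta_j|_0\leq2k(k-r).
\]
For $g\in\OO_r$ put $J_P(g)=E_{\eta_0}I(g;\omega_{\eta_1},\ldots,\omega_{\eta_r})$. The span of all $J_P(g)$ with $P$ of order at most $r$ is denoted by $\V_r$, and $\V_{-1}=0$.
\end{definition}

If $g$ is homogeneous of degree $s$, then $J_P(g)$ has a unique polynomial generating series, whose words have length at least $s$. Summing over homogeneous parts assigns a generating series to every $J_P(g)$. The integral identities below are linear in the kernel and hold for each homogeneous part. They are therefore also identities of generating series.

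Given a pattern $P$ of order $r$, define for $1\leq j\leq r$
\[
\hat\omega_j=\begin{cases}t^{r-j}\omega_{\eta_j}&\text{in the multiplicative case,}\\ \omega_{x_0^{j-1}\eta_j}&\text{in the stationary case,}\end{cases}
\]
and let
\[
\Sigma_P(g)=E_{\eta_0}\sum_{\tau\in\mathfrak S_r}I(g;\hat\omega_{\tau(1)},\ldots,\hat\omega_{\tau(r)}),
\]
where $\mathfrak S_r$ is the symmetric group. These sums are accessible to single-input nodes because of the polarization identity
\begin{equation}\label{eq:polar}
\Sigma_P(g)=2^{-r}E_{\eta_0}\sum_{\varepsilon\in\{\pm1\}^r}\varepsilon_1\cdots\varepsilon_r\,I(g;u_\varepsilon,\ldots,u_\varepsilon),\qquad u_\varepsilon=\sum_{j=1}^r\varepsilon_j\hat\omega_j.
\end{equation}
The next two lemmas show that they span $\V_r$ modulo $\V_{r-1}$. Write
\[
P^\tau=(\eta_0;\eta_{\tau(1)},\ldots,\eta_{\tau(r)}),\qquad\mu_\tau(z)=\prod_{j=1}^rz_j^{\,r-\tau(j)},\qquad\kappa=\frac1{2\,r!}.
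\]
Since $\sum_jj(j-\tau(j))=\frac12\sum_j(j-\tau(j))^2\geq1$ for $\tau\neq{\rm id}$,
\begin{equation}\label{eq:kappa}
\sum_{\tau\neq{\rm id}}\kappa^{\sum_jj(j-\tau(j))}\leq\frac12.
\end{equation}
A \emph{family} will mean a tuple $g=(g_P)$ of elements of $\OO_r$ indexed by the finitely many patterns of order $r$.

\begin{lemma}\label{lem:mult}
In the multiplicative case, for every family $f$ there is a family $g$ such that $\sum_PJ_P(f_P)-\sum_P\Sigma_P(g_P)\in\V_{r-1}$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Let $r\geq1$, and first observe that
\begin{equation}\label{eq:freeze}
J_P(s_j^a\varphi)\in\V_{r-1}\quad\text{if $1\leq j\leq r$, $a<k$, and $\varphi\in\OO_r$ is independent of $s_j$.}
\end{equation}
Indeed, by \eqref{eq:products} the integration in $s_j$ gives $E_b(s_{j-1})-E_b(s_{j+1})$, where $b=a!\,\eta_j\prec x_0^a$ is supported on $\W_\times$. The second term vanishes when $j=r$. Every other term is absorbed, again by \eqref{eq:products}, into $E_{\eta_0}$ or into a neighboring signal. The order drops by one, the total degree is unchanged, and the number of letters $x_0$ increases by $a$. This proves \eqref{eq:freeze}.

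By definition, $\sum_P\Sigma_P(g_P)=\sum_QJ_Q((\Lambda g)_Q)$, where
\begin{equation}\label{eq:Lambda}
(\Lambda g)_Q=\sum_{(P,\tau):\,P^\tau=Q}\mu_\tau(s)\,g_P.
\end{equation}
Give families the weighted $\ell^1$ norm in which the monomial $t^{\alpha_0}s_1^{\alpha_1}\cdots s_r^{\alpha_r}$ has norm $\prod_{j=0}^r(\rho\kappa^j)^{\alpha_j}$. Choose $\rho>0$ so that $\|f\|<\infty$. The tuples of power series of finite norm form a Banach space, and they are all convergent. Let $D$ discard the monomials not divisible by $\mu_{\rm id}(s)$ and divide the others by $\mu_{\rm id}(s)$. Then $D\mu_{\rm id}$ is the identity, and $D\mu_\tau$ has norm at most
\[
\|\mu_\tau\|/\|\mu_{\rm id}\|=\kappa^{\sum_jj(j-\tau(j))}.
\]
By \eqref{eq:kappa}, $\|D\Lambda-{\rm Id}\|\leq1/2$. So $g=(D\Lambda)^{-1}Df$ exists and satisfies $D(f-\Lambda g)=0$.

Every monomial of $f-\Lambda g$ therefore has $\alpha_j<r-j$ for some $j\geq1$. Grouping the monomials by the least such $j$ and by $\alpha_j$ writes each component as a finite sum of convergent kernels of the form in \eqref{eq:freeze}.
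\end{proof}

\begin{lemma}\label{lem:stat}
The conclusion of Lemma~\ref{lem:mult} also holds in the stationary case.
\end{lemma}

\begin{proof}
Let $\partial_j=\partial/\partial\lambda_j=-\partial/\partial s_j$. For $b\in\{0,\ldots,k-1\}^r$, let $J_{P,b}$ be $J_P$ with each $\eta_j$, $j\geq1$, replaced by $x_0^{b_j}\eta_j$. The first claim is that
\begin{equation}\label{eq:parts}
J_{P,b}(\partial^bg)-J_P(g)\in\V_{r-1},\qquad g\in\OO_r.
\end{equation}
As $\partial^b$ maps $\OO_r$ onto itself, this implies $J_{P,b}(\OO_r)\subseteq\V_r$.

The proof is by induction on $r$, and $r=0$ is trivial. If $b_j\geq1$, the $j$-th signal is $E_\xi$ with $\xi=x_0^{b_j-1}\eta_j$. For $\varphi\in\OO_r$,
\[
\int_{s_{j+1}}^{s_{j-1}}(\partial_j\varphi)E_\xi\,ds_j=\int_{s_{j+1}}^{s_{j-1}}\varphi\,\omega_\xi\,ds_j-\Big[\varphi E_\xi\Big]_{s_j=s_{j+1}}^{s_j=s_{j-1}}.
\]
The lower boundary term vanishes when $j=r$. In any other boundary term the restricted kernel lies in $\OO_{r-1}$, and $E_\xi$ multiplies either $E_{\eta_0}$ or the signal in a neighboring position $l$. In the first situation, replace $\eta_0$ by the words of $\eta_0\sh\xi$. In the second, replace $\eta_l$ by the words of $(x_0^{b_l}\eta_l)\prec\xi$ and reset $b_l$ to zero. Once position $j$ is deleted, the underlying tuple has kept its degree and gained fewer than $2k$ letters $x_0$. It is thus a pattern of order $r-1$, and the boundary terms lie in $\V_{r-1}$ by induction. Repeating this step until $b=0$ proves \eqref{eq:parts}.

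Now put $\Pi=(\partial_1\cdots\partial_r)^{r-1}$. Applying \eqref{eq:parts} to $P^\tau$ with $b_j=\tau(j)-1$ gives
\[
\sum_P\Sigma_P(\Pi g_P)\equiv\sum_QJ_Q((\Lambda g)_Q)\pmod{\V_{r-1}},
\]
where $\Lambda$ is given by \eqref{eq:Lambda} with $\mu_\tau(\partial)$ in place of $\mu_\tau(s)$. It remains to solve $\Lambda g=f$.

Use the weighted $\ell^1$ norm in which $\lambda^\alpha/\alpha!$ has norm $\prod_{j=1}^r(\rho\kappa^{-j})^{\alpha_j}/|\alpha|!$. Since $\alpha!\leq|\alpha|!\leq r^{|\alpha|}\alpha!$, a power series converges if and only if it has finite norm for some $\rho>0$. Choose $\rho$ with $\|f\|<\infty$. Let $D$ be the integration operator that adds $(r-1,r-2,\ldots,0)$ to the index of $\lambda^\alpha/\alpha!$. Then $\mu_\tau(\partial)D$ either annihilates this basis element or replaces each $\alpha_j$ by $\alpha_j+\tau(j)-j$. This preserves $|\alpha|$ and multiplies the norm by $\kappa^{\sum_jj(j-\tau(j))}$. Also, $\mu_{\rm id}(\partial)D$ is the identity. So $\|\Lambda D-{\rm Id}\|\leq1/2$ by \eqref{eq:kappa}, and $g=D(\Lambda D)^{-1}f$ is a convergent solution.
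\end{proof}

\begin{theorem}\label{th:upper}
Every locally convergent series $d$ of Volterra degree at most $k$ is the generating series of a multiplicative network with at most $(350mk)^k$ nodes. If $d$ is stationary, it is also generated by a stationary network within the same bound. In both cases the network is acyclic, the nodes are locally convergent and single-input, single-output, and the interconnection and output functions are polynomials.
\end{theorem}

\begin{proof}
The kernel expansion in Section~\ref{sec:prelim} places $F_d$ in $\V_k$, using the patterns $(\emptyset;x_{i_1},\ldots,x_{i_r})$. Applying Lemma~\ref{lem:mult} or Lemma~\ref{lem:stat} for $r=k,k-1,\ldots,0$ gives $F_d=\sum_P\Sigma_P(g_P)$, summed over patterns of all orders.

Let $Y$ be the set of nonempty words with $\deg\eta\leq k$ and $|\eta|_0\leq3k^2$. In the stationary case retain only those in $\W_{\rm s}$. One node is used to produce $E_\eta$ for each $\eta\in Y$. If $\eta=x_0^ax_i\xi$ with $i\geq1$, this is the node $\tilde x_0^a\tilde x_1$ with input $v_iE_\xi$. If $\eta=x_0^a$, which occurs only in the multiplicative case, it is the node $\tilde x_0^a$ with zero input.

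Next, for each pattern $P$ and sign vector $\varepsilon$, add a node with kernel $g_P$ and input $u_\varepsilon$. By \eqref{eq:polar}, $F_d$ is a polynomial in the node outputs. In the multiplicative case, each $\hat\omega_j$ has the form $v_iE_{x_0}^{r-j}E_\xi$ with $i\geq1$, so the network is multiplicative. In the stationary case, it has the form $v_iE_\xi$ with $\xi\neq\emptyset$ whenever $i=0$, so the network is stationary. In both cases $\xi\in Y\cup\{\emptyset\}$.

A pair $(P,\varepsilon)$ is determined by the word $\eta_0\eta_1\cdots\eta_r$ once the first input letter of each $\eta_j$, $j\geq1$, is marked with $\varepsilon_j$. Hence there are at most $(1+3^k)(|Y|+1)\leq4^k(|Y|+1)$ nodes in all. Finally,
\[
|Y|+1\leq(k+1)(3k^2+1)\,m^k\binom{3k^2+k}{k}\leq2^k4^k(4{\rm e}mk)^k,
\]
and $128{\rm e}<350$.
\end{proof}

\section{Node Complexity of Chen--Fliess Series}\label{sec:lower}

In this section $1\leq q<m$. For coprime integers $k,p\geq1$, let $H$ be the span of the words of type $(k,p)$, and let $\pi$ be the coordinate projection onto $H$. Its dimension is
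\[
T=m^k\binom{k+p}{k}.
\]
Let $S\subseteq H$ be spanned by the shuffles of two nonempty words whose types add to $(k,p)$. Radford's theorem states that the shuffle algebra is the polynomial algebra on the Lyndon words \cite{Radford}, \cite[Theorem 6.1]{Reutenauer}. So the Lyndon words of type $(k,p)$ form a basis of $H/S$. By coprimality, each word of this type has $k+p$ distinct cyclic rotations, exactly one of which is Lyndon. Therefore,
\begin{equation}\label{eq:Lyndon}
\dim H/S=\frac{T}{k+p}.
\end{equation}

\begin{definition}
A series $d$ is \emph{$(k,p)$-full} if the polynomials $\pi(x_0^{-s}d)$, $s\geq0$, span $H$ modulo $S$.
\end{definition}

Fullness involves only the degree $k$ part of $d$. For an explicit example, let $[x_{i_1}\cdots x_{i_s}]$ be the integer whose digits in base $m+2$ are $i_1+1,\ldots,i_s+1$, and define
\[
d^\star=\sum_{\eta\in\W_{\rm s}}\frac{\eta}{[\eta]}.
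\]
This series is stationary and has bounded coefficients. When $m=2$,
\[
d^\star=\tfrac12x_1+\tfrac13x_2+\tfrac16x_0x_1+\tfrac17x_0x_2+\tfrac1{10}x_1^2+\tfrac1{11}x_1x_2+\tfrac1{14}x_2x_1+\tfrac1{15}x_2^2+\cdots.
\]

\begin{lemma}\label{lem:full}
The series $d^\star$ is $(k,p)$-full for all coprime $k,p\geq1$.
\end{lemma}

\begin{proof}
Let $\eta_1,\ldots,\eta_{T'}$ be the words of type $(k,p)$ in $\W_{\rm s}$. Each $\pi(x_0^{-s}d^\star)$ is a combination of them, with coefficients
\[
\langle d^\star,x_0^s\eta_j\rangle=\frac1{(m+2)^{k+p}[x_0^s]+[\eta_j]}.
\]
For $1\leq s,j\leq T'$ this is a Cauchy matrix with distinct row parameters and distinct column parameters, so it is nonsingular. Thus every $\eta_j$ lies in the span of the $\pi(x_0^{-s}d^\star)$. Order $X$ with $x_0$ least. A Lyndon word is smaller than each of its nonempty proper suffixes, so one of type $(k,p)$ cannot end in $x_0$. Hence the $\eta_j$ span $H/S$.
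\end{proof}

The next lemma isolates what a single node can contribute. For a tuple $w$ of proper series, define
\[
U(w)=\operatorname{span}\{\pi(\nu\diamond w):\nu\in\tilde X^*\},
\]
and let $w^+$ be obtained by deleting all words of degree zero from $w_1,\ldots,w_q$.

\begin{lemma}\label{lem:span}
If the generating series $d$ of a network is $(k,p)$-full, then
\[
H=S+U(w_1^+)+\cdots+U(w_n^+).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of all formal power series, evaluated in the shuffle algebra, in finitely many proper series of the form $c\diamond w_j$. Here $c$ and $j$ are arbitrary. By \eqref{eq:network}, the algebra $\mathcal A$ contains $d$ and every $x_0^{-1}(w_{jl})=a_{jl0}(e)$. By \eqref{eq:shift} and the chain rule, it is stable under $x_0^{-1}$. So it contains every $x_0^{-s}d$. The map $\pi$ annihilates the constant term of an element of $\mathcal A$, sends its linear terms into $\sum_jU(w_j)$, and sends its higher order terms into $S$. Fullness now gives $H=S+\sum_jU(w_j)$.

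It remains to show that $U(w)\subseteq U(w^+)$. The space $\mathcal M=\{c\diamond w^+:c\in\R\langle\langle\tilde X\rangle\rangle\}$ contains $1$ and is stable under $b\mapsto x_0b$ and $b\mapsto w_l^+\prec b$. For proper $f$,
\[
x_0\sh(f\prec b)=x_0(f\prec b)+f\prec(x_0\sh b).
\]
Induction on words then gives $x_0\sh(c\diamond w^+)=(\tilde x_0\sh c)\diamond w^+$. Since $a!\,x_0^a$ is the $a$-th shuffle power of $x_0$, it follows that
\[
x_0^{a+1}\prec(c\diamond w^+)=\big(\tilde x_0(\tilde x_0^a\sh c)\big)\diamond w^+,\qquad a\geq0.
\]
Any linear combination of these identities over $a$ is locally finite. Thus $\mathcal M$ is stable under $b\mapsto w_l\prec b$, and it contains every $\nu\diamond w$. As $\pi(\mathcal M)=U(w^+)$, the proof is complete.
\end{proof}

The key step is that the words $\nu$ of large degree contribute to a small subspace which does not depend on the node. The reason is that the coefficients of $w$ commute. Consequently, $\nu\diamond w$ depends on $w$ only through multisets of words, and these are far less numerous than ordered lists.

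\begin{lemma}\label{lem:count}
Let $(\W,\sigma)$ be one of $(\W_\times,1)$, $(\W_{\rm s},1)$, $(\W_+,2)$. Let $K_r$ be the span of all $\pi(\nu\diamond w)$, where $\deg\nu=r$ and $w_1,\ldots,w_q$ range over all series supported on $\W$. Put $\beta=k/(k+p)$ and $\theta=\sqrt{q/m}$. Then for $0<\delta\leq1/2$,
\[
\frac{\dim K_r}{T}\leq\frac{k+p+1}{\beta}\;\theta^r\exp\left(2\delta k+\frac{qm}{(1-\theta)\delta\beta^\sigma}\right).
\]
\end{lemma}

\begin{proof}
Expanding each of the $r$ occurrences of $w_1,\ldots,w_q$ in $\nu\diamond w$ and collecting terms gives
\[
\nu\diamond w=\sum_M\Big(\prod_{(l,\eta)\in M}\langle w_l,\eta\rangle\Big)G_{\nu,M}.
\]
Here $M$ runs over the multisets of $r$ elements of $\{1,\ldots,q\}\times\W$. The polynomial $G_{\nu,M}$ is independent of $w$, and all its words have type
\[
\Big(\sum_{(l,\eta)\in M}\deg\eta,\;\;|\nu|_0+\sum_{(l,\eta)\in M}|\eta|_0\Big).
\]
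So $\dim K_r\leq A_r$, where $A_r$ is the number of pairs $(\nu,M)$ for which this type is $(k,p)$.

Set $\chi=(1-\delta)\beta/m$ and $\wt(\eta)=\chi^{\deg\eta}(1-\beta)^{|\eta|_0}$. Let $\wt(M)$ be the product of the weights of the words in $M$. The total weight of $X^*$ is $1/(\beta-m\chi)=1/(\delta\beta)$. Hence $\W_\times$ and $\W_{\rm s}$ each have total weight $m\chi/(\delta\beta)$. A word of $\W_+$ is uniquely a power of $x_0$ followed by a word of $\W_\times$. In all three cases, therefore,
\[
\sum_{\eta\in\W}\wt(\eta)=\frac{m\chi}{\delta\beta^\sigma}.
\]
Every $\eta\in\W$ has $\wt(\eta)\leq\chi$, and $-\log(1-z)\leq z/(1-\theta)$ for $0\leq z\leq\theta$. The generating function for multisets then yields
\[
\Big(\frac\theta\chi\Big)^r\sum_{|M|=r}\wt(M)\leq\prod_{\eta\in\W}\Big(1-\frac{\theta\wt(\eta)}{\chi}\Big)^{-q}\leq\exp\Big(\frac{qm}{(1-\theta)\delta\beta^\sigma}\Big)=:B.
\]
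In addition, $\sum_{\deg\nu=r}(1-\beta)^{|\nu|_0}=q^r\beta^{-r-1}$. Multiplying these two estimates and using $q\chi/(\theta\beta)\leq q/(m\theta)=\theta$ gives
\[
A_r\,\chi^k(1-\beta)^p\leq\beta^{-1}\theta^rB.
\]
On the other hand,
\[
T\chi^k(1-\beta)^p=(1-\delta)^k\binom{k+p}{k}\beta^k(1-\beta)^p\geq\frac{\exp(-2\delta k)}{k+p+1},
\]
because $k$ is the mode of the binomial distribution with parameters $k+p$ and $\beta$. Dividing proves the lemma.
\end{proof}

\begin{theorem}\label{th:lower}
Fix $1\leq q<m$. There exist $\gamma>0$ and $k_0$, depending only on $m$ and $q$, such that the following holds for $k\geq k_0$. Consider a network with fan-in $q$ and $n$ nodes. Let $\sigma=1$ if it is multiplicative or stationary, and $\sigma=2$ otherwise. If its generating series is $(k,p)$-full for
\[
p=kL+1,\qquad L=\big\lfloor(k/\log^2k)^{1/\sigma}\big\rfloor,
\]
then
\[
n\geq\gamma^k\left(\frac{k}{\log^2k}\right)^{k/\sigma}.
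\]
In particular, this bound holds whenever the generating series agrees with $d^\star$ on the words of degree $k$.
\end{theorem}

\begin{proof}
Below, $k$ is large and the constants $C_i$ depend only on $m$ and $q$. Note that $k$ and $p$ are coprime, $k+p+1\leq k^2$, and $1/\beta=L+1+1/k\leq3L$. By Lemma~\ref{lem:support} and the definition of $w^+$, all the tuples $w_j^+$ are supported on a set $\W$ to which Lemma~\ref{lem:count} applies with the given $\sigma$.

Take $\delta=1/\log k$. Then $1/(\delta\beta^\sigma)\leq9k/\log k$, so
\[
\dim K_r\leq Tk^4\theta^r\exp(C_1k/\log k).
\]
Let $R=\lceil C_2k/\log k\rceil$ with $C_2=(C_1+1)/\log(1/\theta)$, and put $K=\sum_{r>R}K_r$. Summing the geometric series gives
\begin{equation}\label{eq:K}
\dim K\leq\frac{Tk^4\exp(-k/\log k)}{1-\theta}\leq\frac{T}{2(k+p)}.
\end{equation}

The space $K$ is the same for every node. Modulo $K$, each $U(w_j^+)$ is spanned by the $\pi(\nu\diamond w_j^+)$ with $\deg\nu\leq R$ and $|\nu|_0\leq p$. The number of such words $\nu$ is at most
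\[
\sum_{r=0}^Rq^r(p+1)^{r+1}\leq(qk^2)^{R+2}\leq\exp(C_3k).
\]
Lemma~\ref{lem:span}, together with \eqref{eq:Lyndon} and \eqref{eq:K}, now implies
\[
\frac{T}{k+p}\leq\frac{T}{2(k+p)}+n\exp(C_3k).
\]
Hence $n\geq T\exp(-C_3k)/(2k^2)$. The claimed bound follows from
\[
T\geq\Big(\frac{k+p}{k}\Big)^k\geq(L+1)^k\geq\Big(\frac{k}{\log^2k}\Big)^{k/\sigma}.
\]
The last assertion follows from Lemma~\ref{lem:full}.
\end{proof}

The two bounds can now be combined. Let $N(k)$ be the least $n$ such that every locally convergent series over $X$ of Volterra degree at most $k$ is generated by a network with fan-in $q$ and at most $n$ nodes. Define $N_\times(k)$ in the same way using only multiplicative networks, and $N_{\rm s}(k)$ using only stationary series and stationary networks.

\begin{theorem}\label{th:main}
Fix $1\leq q<m$. There is a $\gamma>0$ such that for all sufficiently large $k$,
\[
\left(\frac{\gamma k}{\log^2k}\right)^k\leq N_\times(k),\,N_{\rm s}(k)\leq(350mk)^k
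\]
and
\[
\left(\frac{\gamma\sqrt k}{\log k}\right)^k\leq N(k)\leq(350mk)^k.
\]
In particular, $N_\times(k)$ and $N_{\rm s}(k)$ are both $k^{k+o(k)}$, and $\log N(k)=\Theta(k\log k)$.
\end{theorem}

\begin{proof}
The upper bounds come from Theorem~\ref{th:upper}, since a node may ignore all but one of its inputs. For the lower bounds, apply Theorem~\ref{th:lower} to the degree $k$ part of $d^\star$, which is stationary and locally convergent.
\end{proof}

A single node suffices when $q=m$. So in the multiplicative and stationary settings, removing one input from the nodes raises the cost from $1$ to $k^{k+o(k)}$, and removing further inputs does not change the leading exponent.

The lower bound is also robust. Fullness of $d^\star$ is witnessed by one nonzero determinant in finitely many coefficients. The bound therefore holds for a polynomial truncation of $d^\star$, for all sufficiently small perturbations of these coefficients, and for almost every choice of them. This gives an explicit obstruction to removing the degree restriction from Theorem~\ref{th:upper}.

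\begin{corollary}
No finite network with fan-in less than $m$ generates $d^\star$. Nor is $d^\star$ a coefficientwise limit of generating series of such networks with a bounded number of nodes.
\end{corollary}

\begin{proof}
Given $n$, choose $k$ so that the bounds in Theorem~\ref{th:lower} with $q=m-1$ exceed $n$ for both values of $\sigma$. Any sequence converging coefficientwise to $d^\star$ is eventually $(k,p)$-full for both corresponding values of $p$. Its terms then require more than $n$ nodes.
\end{proof}

\section{Conclusions and Future Work}

Networks of single-input Chen--Fliess series, in the sense of Definition~\ref{def:network}, generate every locally convergent multivariable series of finite Volterra degree, but not every locally convergent series. For a fixed number $m\geq2$ of inputs, the worst case in degree $k$ is $k^{k+o(k)}$ nodes in the multiplicative and stationary settings. This remains true when nodes with up to $m-1$ inputs are available.

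The exact exponent for unrestricted networks has not been determined here. When additive links and time-varying gains are both present, the words of $w_{jl}$ can carry powers of $x_0$ at both ends. This is the source of the value $\sigma=2$ in Lemma~\ref{lem:count}. Whether a network can use this freedom to reach $k^{k/2+o(k)}$ nodes is open. A second problem is to control the time interval on which the synthesized nodes converge, since the construction in Section~\ref{sec:synthesis} may shorten it at every order.

\end{document}
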